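# The Limits of Information Re-use in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohri and Yang (2016) claimed that re-using the last $k$ observations in follow-the-regularized-leader gives regret $\widetilde O(T^{11/16})$ for Lipschitz losses with $k=T^{1/8}$, and $\widetilde O(T^{8/13})$ for smooth losses with $k=T^{1/13}$. We study the limits of re-use on an interval. The gradient estimate, the optimistic hint and the sampling radius may be arbitrary nonlinear functions of the last $k$ observations. They may not depend on time or on the iterate, and a window of zero losses must produce a zero estimate.

The optimal regret in this class is $\widetilde\Theta(T^{3/4})$ for every $k\le T^{1/8}$, and $\widetilde\Theta(T^{2/3})$ for smooth losses and every $k\le T^{5/12}$. Longer memory can help. For methods that work in batches of $k$ rounds, on a fixed loss with adversarial offsets and a minimizer in the middle half of the interval, the optimal regret is $\widetilde\Theta(T^{4/5}k^{-3/10})$ once $k\ge T^{2/7}$ ($k\ge T^{6/11}$ for smooth losses). In that setting the two claimed rates are reached at $k=\widetilde\Theta(T^{3/8})$ and $k=\widetilde\Theta(T^{8/13})$, and no earlier. A separate argument shows that the original algorithm attains neither rate.

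## 1 Introduction

In bandit convex optimization (BCO), a learner repeatedly chooses a point and observes one value of an unknown convex loss. The simplest algorithms turn that value into a gradient estimate and pass it to follow-the-regularized-leader (FTRL). Their regret is $\widetilde O(T^{3/4})$ for Lipschitz losses [Flaxman et al., 2005] and $\widetilde O(T^{2/3})$ for smooth losses [Saha and Tewari, 2011]. The optimal rate in fixed dimension is $\widetilde\Theta(\sqrt T)$, but the algorithms attaining it maintain more than a sum of gradients.

Dekel et al. [2015] and Mohri and Yang [2016] proposed to improve the simple algorithms by re-using a window of recent observations. Their schemes are linear. A window could also be used to test for curvature, adapt the sampling radius, or estimate and cancel a bias. Here we ask how much all such uses can gain.

We consider every rule that processes $k$ rounds of data in the same way at all times and positions. At the window lengths of Mohri and Yang, no such rule improves the classical exponents, even in dimension one. For long batches and a loss of fixed shape, we give a nonlinear rule that does improve them, and we show that it is optimal.

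The lower bounds assume nothing about bias or variance. They start from the fact that a loss with a sharp minimum at the current point must produce almost no mean step. Such losses form a cone, and under Gaussian noise the mean step is analytic in the loss. Extrapolating out of the cone shows that the method moves too slowly on nearly flat losses. The main difficulty is that a rule may explore widely in a few windows and use those to correct the others. A coupling argument limits this correction.

Sections 2 and 3 give the model and earlier work, Section 4 the algorithm, and Section 5 the results and their analysis.

## 2 Preliminaries

### 2.1 BCO scenario

Let $\mathcal K=[-1,1]$, and let $\Pi$ be the projection onto $\mathcal K$. An oblivious adversary chooses convex 1-Lipschitz losses $f_t:\mathcal K\to[0,1]$. The learner plays $y_t$, observes $f_t(y_t)$, and has regret
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T f_t(y_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$
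The sequence is *smooth* if each $f_t'$ is 1-Lipschitz. It is *stationary* if $f_t=f+c_t$, where the constants $c_t$ are arbitrary and $f$ has a minimizer in $[-\frac12,\frac12]$.

We write $\ell=\log T$ and $\langle x\rangle=\min(|x|,1)$.

### 2.2 Follow-the-regularized-leader with re-use

#### 2.2.1 Regularization and sampling

FTRL maps a dual state $\theta$ to $\psi(\theta)=\operatorname{argmin}_x\,(\mathcal R(x)-\theta x)$. Given a hint $w\in\mathbb R$ and a radius $\delta\in[0,1]$, it draws a fresh uniform sign $u$ and plays
$$y=\Pi\big(\psi(\theta+w)+\delta u\,\sigma(\theta+w)\big).\tag{1}$$
We allow any nondecreasing $\psi:\mathbb R\to\mathcal K$ and any $\sigma:\mathbb R\to[0,1]$ that are $B$-Lipschitz and satisfy $\psi(0)=0$ and
$$|\psi|\le\tfrac14,\quad \psi'\ge 1/B,\quad |\psi''|\le B,\quad \sigma\ge 1/B\qquad\text{on }[-4,4].$$
After an affine change of $\theta$, this covers the Euclidean regularizer with $\sigma=1$. It also covers any fixed self-concordant barrier with its Dikin radius $\sigma=\mathcal R''(\psi)^{-1/2}$.

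Constants $c,C$ depend only on $B$, and $T$ is large in terms of $B$. The symbols $\lesssim,\widetilde O,\widetilde\Omega$ hide such constants and absolute powers of $\ell$.

#### 2.2.2 Windows and batches

The rules below are arbitrary measurable functions. They may depend on $T$ and $k$. The initial state is deterministic and random seeds are i.i.d.

**Definition 1.** A *$k$-window method* computes $w_t$ and $\delta_t$ from a fresh seed and from the seeds, signs and loss values of the previous $k$ rounds. It plays (1) and sets $\theta_{t+1}=\theta_t-\widehat g_t$. The estimate $\widehat g_t$ is a function of the same data and the current sign and loss value, and it vanishes when all those loss values are zero. The same functions are used in every round.

**Definition 2.** A *$k$-batch method* divides time into batches of $k$ rounds and draws one seed per batch. In round $i$ of batch $j$ it plays (1) with state $\theta_j$, computing $w_i,\delta_i$ from the seed and the earlier signs and loss values of that batch. It then sets $\theta_{j+1}=\theta_j+\Delta$. The step $\Delta$ is a function of the batch's *record*: its seed, signs and loss values. The same functions are used in every batch.

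Random hints allow arbitrary sampling distributions. The definitions therefore cover trailing averages and their optimistic prediction, higher-order kernels, clipping, medians and adaptive radii. They exclude time-varying schedules and estimates rescaled by the Hessian of a barrier at the iterate.

We use two reductions.

1. A $k$-batch method is an $mk$-batch method for every integer $m\ge1$, since intermediate steps can be absorbed into hints.
2. If each run of $k$ losses is padded on both sides with $k$ zero losses, a $k$-window method acts on the original losses as a $k$-batch method. Indeed, it makes no update during the leading padding, and afterwards its window lies inside the current $3k$ rounds.

Lower bounds for batch methods therefore pass to window methods, with horizon $T/3$.

## 3 Previous work

Hu et al. [2016] proved lower bounds corresponding to the classical rates when gradients come from a worst-case oracle with prescribed bias and variance. They noted that this invalidates the analysis of Dekel et al. [2015]. They also noted that their oracle does not capture the full strength of actual estimators. Our bounds concern actual function values and every way of processing them within Definitions 1 and 2.

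Rajaraman and Han [2026] proved that every learner has regret $\Omega(\sqrt d\,T^{3/4})$ when $T$ lies between orders $d^2$ and $d^{10/3}$. No such bound holds in fixed dimension, where $\widetilde O(\sqrt T)$ is attainable [Bubeck et al., 2015; Bakhtiari et al., 2026]. Some restriction on the learner is thus necessary for our results.

The proof of Lemma 6 in Mohri and Yang [2016] replaces $\widehat g_{t-i}$ by its conditional mean inside an inner product with $x_t$, although $x_t$ depends on $\widehat g_{t-i}$. Their algorithm rescales estimates by the barrier, so it is not itself covered by Definition 1. Proposition 2 treats it directly.

Several of our tools are borrowed:

- Correlated offsets hide loss levels in Dekel et al. [2014].
- Extremal inequalities for polynomials underlie the polynomial method [Nisan and Szegedy, 1994].
- Random signs remove arbitrary offsets in Flaxman et al. [2005] and Akhavan et al. [2020].
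- Our descent subroutine refines its precision geometrically, as in Agarwal et al. [2011].

## 4 Algorithm

### 4.1 Measuring the scale of the loss

A batch can resolve differences of size $\Gamma\approx k^{-1/2}$. It can therefore measure the width $r$ of the region where a stationary loss is within $\Gamma$ of its minimum. A finite difference of radius $\rho r$ then has bias of order $\rho\Gamma$.

Measuring $r$ costs about $\Gamma$ per round, and the result is forgotten when the batch ends. We therefore measure it in only a fraction $\rho$ of the batches.

### 4.2 Description and pseudocode

The algorithm plays $y=\Pi(\theta+w)$ and starts at $\theta=0$. Let $\rho$ be $(k/T)^{1/5}/\ell$ rounded down to a power of two. Let $\Gamma$ be $C_1\ell/\sqrt k$ rounded up to a power of two, where $C_1$ is a large constant. Put $\mathcal P=\{\pm2^{-i}:2\le i\le 3\log_2T\}$.

The routine TEST$(p,g)$ estimates $e(p)=f(\theta+p)-f(\theta)$. It plays $\theta+p$ or $\theta$ according to a random sign, and averages twice the signed losses. After $n$ rounds its confidence radius is $C\sqrt{\ell/n}$. It returns $+\infty$ as soon as the average exceeds $2g$ by more than the radius. Otherwise it returns the average once the radius is at most $g$.

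```
DESCEND(g)
1  ê(p) ← TEST(p, g) for every p in P
2  if ê(p') ≤ −8g for some p' then
3      p ← shortest offset with the sign of p' and ê(p) ≤ −2g
4      θ ← θ + p; go to 1

SCALEPROBE (one batch)
1  DESCEND(g) for g = 1, 1/2, ... while g ≥ Γ/ρ
2  with probability 1 − ρ, play θ for the rest of the batch and stop
3  DESCEND(g) for the remaining levels, down to g = Γ
4  δ ← ρ · max{ |p| : ê(p) ≤ 2Γ }
5  if ê(p) > 2Γ for some p in {−δ, δ} then
6      θ ← θ − p; play θ for the rest of the batch
7  else
8      play θ ± δ at random for the rest of the batch
9      q ← the resulting unbiased estimate of f(θ+δ) − f(θ−δ)
10     θ ← θ − ρδq/Γ
```

Figure 1: SCALEPROBE. If the tests exceed $k/2$ rounds or a quantity is undefined, the algorithm plays $\theta$ until the batch ends.

All moves are relative to the current state, so this is a $k$-batch method.

## 5 Regret bounds

### 5.1 Main results

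In both lower bounds, the hard sequence for a batch method is stationary.

**Theorem 1 (Short windows).** *For every $k\le T$, every $k$-window or $k$-batch method has worst-case regret*
$$\widetilde\Omega\big(\min\{T^{3/4},\,T^{11/14}k^{-2/7}\}\big).$$
*On smooth sequences its worst-case regret is* $\widetilde\Omega\big(\min\{T^{2/3},\,T^{11/14}k^{-2/7}\}\big)$.

The minima equal $T^{3/4}$ for $k\le T^{1/8}$ and $T^{2/3}$ for $k\le T^{5/12}$. Both are tight in those ranges, because the classical rates are attained inside our class.

**Proposition 1.** *There are methods, both 1-window and 1-batch, with regret $\widetilde O(T^{3/4})$ on all sequences and $\widetilde O(T^{2/3})$ on smooth sequences.*

**Theorem 2 (Long windows).** *If $T^{2/7}\le k\le T$, every $k$-window or $k$-batch method has worst-case regret $\widetilde\Omega(T^{4/5}k^{-3/10})$. If $k\ge T^{6/11}$, the same holds on smooth sequences.*

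**Theorem 3 (Matching algorithm).** *For $T^{1/6}\le k\le T$, SCALEPROBE has regret $\widetilde O(T^{4/5}k^{-3/10})$ on every stationary sequence.*

By the first reduction in Section 2.2.2, batches shorter than the thresholds of Theorem 2 have regret $\widetilde\Omega(T^{5/7})$, or $\widetilde\Omega(T^{7/11})$ in the smooth case. This determines, up to logarithms, the batch length needed on stationary sequences.

| Losses | Target regret | Window in Mohri and Yang | Necessary and sufficient batch length |
|---|---|---|---|
| Lipschitz | $T^{11/16}$ | $T^{1/8}$ | $T^{3/8}$ |
| Smooth | $T^{8/13}$ | $T^{1/13}$ | $T^{8/13}$ |
| Either | $T^{1/2}$ | | $T$ |

The last result concerns OPTIMISTICBCO itself. We start it at the minimizer of its barrier and use the estimator from its analysis, $\widehat g_t=f_t(y_t)\mathcal R''(x_t)^{1/2}u_t/\delta$.

**Proposition 2.** *Fix a self-concordant barrier on $\mathcal K$. For all $k\ge1$, $\delta\le1$ and $\eta k\le\delta/12$, OPTIMISTICBCO has worst-case regret $\Omega(T^{3/4})$, and $\Omega(T^{2/3})$ on smooth sequences. With its two published tunings, there are fixed linear losses on which its regret is $\Omega(T^{15/16})$ and $\Omega(T^{10/13})$, respectively.*

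We now prove Theorems 1 and 2. The lemmas and the other results are proved in the appendix.

### 5.2 Structure of methods with low regret

Fix a $k$-batch method and let $N=\lfloor T/k\rfloor$. We will choose $\rho$ and $\Lambda_*$ so that
$$1\le\Lambda_*\le\sqrt k,\qquad \rho\Lambda_*\le\ell^{-A_0},\qquad N\ge\rho^{-4},\tag{2}$$
where $A_0$ is a sufficiently large absolute constant. Additive errors $O(T^{-20})$ are suppressed. They are dominated wherever they occur, since $\rho\ge T^{-1/4}$.

Put $a=1/(\ell\sqrt k)$. Let $\mathcal G$ consist of the convex functions on $\mathbb R$ with $|g'|\le1$ and $g''\le\Lambda_*/\rho$ everywhere, and $|g|\le2$ on $\mathcal K$. For $z\in\mathcal K$ it contains
$$h_z(y)=\sqrt{(y-z)^2+(\rho/\Lambda_*)^2}-\rho/\Lambda_*.$$

For $f\in a\Lambda_*\mathcal G$, the loss in round $i$ of batch $j$ is
$$\tfrac12+(f+\zeta_j+\xi_{j,i})/\ell,$$
with independent standard Gaussians $\zeta_j,\xi_{j,i}$. Extend the method's rules arbitrarily to all real observations. Except with probability $2Te^{-\ell^2/64}$, all losses take values in $[0,1]$. They are smooth if $\Lambda_*^2\le\rho\sqrt k$.

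Write $\operatorname{Avg}$ for expectation averaged over batches and rounds. A worst-case regret of at most $a\rho Nk/(2\ell)$ would imply
$$\operatorname{Avg}f(y)-\min_{\mathcal K}f\le a\rho\quad\text{for all }f\in a\Lambda_*\mathcal G\text{ with a minimizer in }[-\tfrac12,\tfrac12].\tag{3}$$
We assume (3). Reaching a contradiction proves a regret lower bound of $\widetilde\Omega(\rho T/\sqrt k)$.

Let $\mathbb P_{f,\theta}$ be the law of a record started at $\theta$. For $f=0$ this law does not depend on $\theta$, and we call it $\mathbb P_0$.

**Lemma 1 (Change of measure).** *Let $\mathbb P,\mathbb P'$ be laws of the record with rescaled observations $m_i+\zeta+\xi_i$ and $m_i'+\zeta+\xi_i$, where $m_i,m_i'$ are bounded and determined before observation $i$. Suppose that for some constant $b$, on an event $E$,*
$$b^2+\sum_i(m_i'-m_i-b)^2\le\eta^2\le1/\ell.$$
*Then, for $|X|\le2$ vanishing outside $E$,*
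$$|\mathbb E'X-\mathbb EX|\le C\eta\sqrt\ell\;\mathbb E|X|,\qquad \int_E\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le C\eta^2\ell\,\mathbb P(E).$$

Let $v_i=\langle|w_i|+\delta_i\rangle$, and let $y_i(\theta)$ be the play obtained from a given record and state $\theta$. The assumptions on $\psi,\sigma$ give:

- **(P1)** $|y_i(\theta)-\psi(\theta)|\le Cv_i$.
- **(P2)** $|y_i(\theta)-y_i(\theta')|\le C\langle\theta-\theta'\rangle$.
- **(P3)** $|y_i(\theta)-y_i(\theta')-\psi(\theta)+\psi(\theta')|\le C|\theta-\theta'|v_i$ for $|\theta|,|\theta'|\le3$.
- **(P4)** $\mathbb E_{u_i}|y_i(\theta)|\ge c\langle|\theta+w_i|+\delta_i\rangle\ge c(v_i-\langle\theta\rangle)$.

For (P3), use (P2) if $v_i>1/2$. Otherwise the projection is inactive, and the bounds on $\psi''$ and $\sigma$ apply.

For $1\le\Lambda\le\Lambda_*$ define the event of limited exploration
$$S_\Lambda=\Big\{\sum_iv_i^2\le k/\Lambda^2\Big\}.$$
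The event $S_1$ always holds. By (P1) and Lemma 1 with $b=f(\psi(\theta))$,
$$|\mathbb E_{f,\theta}X-\mathbb E_0X|\le C\ell^{-1/2}\,\mathbb E_0|X|\tag{4}$$
for all $\theta$, all $f\in a\Lambda\mathcal G$, and all $|X|\le2$ vanishing outside $S_\Lambda$.

Subtracting a constant from the state and adding it to every hint does not change the method. We call this *centering*. Below, $\theta^\circ\in[-2,2]$ and $z=\psi(\theta^\circ)$.

**Lemma 2 (Concentration and rare exploration).** *After a suitable centering:*

*(a) If $f$ is as in (3) and $f(y)-f(z)\ge a\beta|y-z|-a\rho$ with $0<\beta\le\Lambda_*$, then $\operatorname{Avg}\langle\theta_j-\theta^\circ\rangle\le C\rho/\beta$.*

*(b) For all $\theta$ and $f\in a\Lambda\mathcal G$, we have $\mathbb P_{f,\theta}(S_\Lambda^c)\le C\rho\Lambda$.*

A *$\Lambda$-well at $\theta^\circ$* is a function
$$a\Lambda(\alpha h_z+\gamma g),\qquad g\in\mathcal G,\quad\alpha\in[2\ell^{-2},\tfrac14],\quad\gamma\in[0,\ell^{-2}].$$
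Its minimizer is within $\rho/\Lambda_*$ of $z$, and Lemma 2(a) applies with $\beta=\Lambda\ell^{-2}$.

Define the mean step and two measures of step size:
$$D(f,\theta)=\mathbb E_{f,\theta}\Pi(\Delta),\qquad M=\mathbb E_0\langle\Delta\rangle,\qquad H_\omega=\mathbb E_0\min(\Delta^2/\omega,|\Delta|,1).$$

**Lemma 3 (Balance).** *There is an absolute $c_0>0$ with the following property. Let $f\in a\mathcal G$, $\omega\le1/16$ and $\operatorname{Avg}\langle\theta_j-\theta^\circ\rangle\le c_0\omega$. Suppose that*
$$|D(f,\theta)-D(f,\theta^\circ)|\le b\,(1+|\theta-\theta^\circ|/\omega)\quad\text{for }|\theta-\theta^\circ|\le1.$$
*Then $|D(f,\theta^\circ)|+H_\omega\le C(b+1/N)$.*

Set $\omega=\ell^3\rho$ and $H=H_\omega$. For a 1-well, (P2) and Lemma 1 allow $b\lesssim\rho M$. Hence
$$|D(f,\theta^\circ)|+H\lesssim\rho M+1/N\quad\text{for every 1-well at }\theta^\circ.\tag{5}$$
Splitting at $|\Delta|=\omega$ gives, for any event $E$,
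$$\mathbb E_0[\langle\Delta\rangle1_E]\le\sqrt{\omega H\,\mathbb P_0(E)}+H.\tag{6}$$
Taking $E=S_1$ and using (2) and (5) yields $M\lesssim\rho^2$.

For a given $\Lambda$ put
$$\tau=\rho/\Lambda,\quad G_\Lambda=S_\Lambda\cap\{|\Delta|\le\tau\},\quad\mu_\Lambda=\mathbb E_0[\Delta\mid G_\Lambda],\quad X_\Lambda=(\Delta-\mu_\Lambda)1_{G_\Lambda}.$$
Lemma 2(b), (4) and Markov's inequality give, for $f\in a\Lambda\mathcal G$ and all $\theta$,
$$\mathbb P_{f,\theta}(G_\Lambda^c)\lesssim\rho\Lambda,\qquad|\mu_\Lambda|\le2M\lesssim\rho^2.\tag{7}$$
The probability in (7) is $o(1)$ by the choice of $A_0$. The next lemma shows that these rare batches learn too little to undo the steps of the others.

**Lemma 4 (Limits of correction).**

*(a) $\mathbb E_0X_\Lambda^2\lesssim\tau^2\Lambda\,(\rho^3+\mathbb E_0|X_\Lambda|)$.*

*(b) Suppose $\rho\Lambda^3\le1$. Then $\mathbb E_0|X_\Lambda|\lesssim\tau\rho$. Moreover, if $f,\tilde f$ are $\Lambda$-wells at $\theta^\circ$ with $\sup_{\mathcal K}|f-\tilde f|\le a\Lambda\rho$, then*
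$$|\mathbb E_{f,\theta^\circ}X_\Lambda-\mathbb E_{\tilde f,\theta^\circ}X_\Lambda|\lesssim\tau\rho^2.$$

**Lemma 5 (Extrapolation).** *Let $|X|\le2$ vanish outside $S_\Lambda$, and put $\Phi_g(\alpha,\gamma)=\mathbb E_{a\Lambda(\alpha h_z+\gamma g),\theta^\circ}X$. Let $\Phi$ be $\Phi_g$ or $\Phi_g-\Phi_{\tilde g}$, with $g,\tilde g\in\mathcal G$. If $|\Phi|\le b$ on $[2\ell^{-2},\frac14]\times[0,\ell^{-2}]$, then*
$$|\Phi(0,\gamma)-\Phi(0,0)|\lesssim\gamma b\qquad\text{for }0\le\gamma\le\ell^{-2}.$$

**Lemma 6 (Slow travel).** *If $|D(f,\theta^\circ)|\lesssim\lambda$ for every $\theta^\circ\in[-2,2]$ and every 1-well $f$ at $\theta^\circ$, then $N\rho\lambda\gtrsim1$.*

In the two proofs below, $A$ is an absolute constant, chosen last and sufficiently large. We may assume $N\ge\ell^{6A}$. Otherwise the theorems claim only $\widetilde\Omega(\sqrt T)$, which follows for every learner from the usual two-point argument with $f(y)=(y\pm\frac12)^2/(10\sqrt T)$.

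### 5.3 Short-window analysis

*Proof of Theorem 1.* Take
$$\Lambda=\Lambda_*=(N\ell^A)^{1/14},\qquad\rho=\Lambda^{-3},\qquad\lambda=\rho^3/\Lambda^2.$$
By enlarging batches, assume $k\ge T^{1/8}\ell^A$, or $k\ge T^{5/12}\ell^A$ in the smooth case. Then (2) holds, and so does the smoothness condition when it is needed. Write $X,G,\mu$ for $X_\Lambda,G_\Lambda,\mu_\Lambda$.

Suppose $g,\tilde g\in\mathcal G$ differ by at most $\rho$ on $\mathcal K$. Apply Lemma 4(b), and then Lemma 5 with $\gamma=1/\Lambda$. The expectations of $X$ under $ag$ and $a\tilde g$ differ by $\lesssim\tau\rho^2/\Lambda=\lambda$. Since $\mathcal G$ is convex, subdividing a segment gives, for all $g,\tilde g\in\mathcal G$,
$$|\mathbb E_{ag,\theta^\circ}X-\mathbb E_{a\tilde g,\theta^\circ}X|\lesssim\lambda\big(1+\sup\nolimits_{\mathcal K}|g-\tilde g|/\rho\big).\tag{8}$$

Now let $f=ag$ be a 1-well at $\theta^\circ$, and let $s=|\theta-\theta^\circ|\le1$. The translate $\tilde g=g(\cdot+\psi(\theta)-z)$ belongs to $\mathcal G$ and is within $Cs$ of $g$. By (P3),
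$$|g(y_i(\theta))-\tilde g(y_i(\theta^\circ))|\le Csv_i.$$
Lemma 1 on $G$ therefore gives
$$|\mathbb E_{f,\theta}X-\mathbb E_{a\tilde g,\theta^\circ}X|\lesssim(s/\Lambda)\,\tau\rho=\lambda s/\rho.\tag{9}$$

Decompose $\Pi(\Delta)=\mu+X+X'$, where $X'=(\Pi(\Delta)-\mu)1_{G^c}$. By (6) and (7),
$$\mathbb E_0|X'|\lesssim\rho\sqrt{\Lambda H}+H+\rho^3\Lambda.$$
By (P2) and Lemma 1, moving from $\theta^\circ$ to $\theta$ changes the mean of $X'$ by $\lesssim s\,\mathbb E_0|X'|$. Together with (8) and (9), this allows $b\lesssim\lambda+\rho\,\mathbb E_0|X'|$ in Lemma 3. Since $\rho^4\Lambda=\lambda$,
$$|D(f,\theta^\circ)|+H\lesssim\lambda+1/N+\sqrt{\lambda H}+\rho H.$$
Hence $H\lesssim\lambda+1/N$, and then $|D(f,\theta^\circ)|\lesssim\lambda+1/N$.

Lemma 6 gives $1\lesssim N\rho\lambda+\rho\le2\ell^{-A}$, which is false for large $A$. The regret is therefore $\widetilde\Omega(\rho T/\sqrt k)=\widetilde\Omega(T^{11/14}k^{-2/7})$. At the two thresholds on $k$, this equals $\widetilde\Omega(T^{3/4})$ and $\widetilde\Omega(T^{2/3})$. ∎

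### 5.4 Long-window analysis

*Proof of Theorem 2.* Take $\rho=(N\ell^A)^{-1/5}$, and let $\Lambda_*$ be the largest power of two not exceeding $\ell^{-A_0}/\rho$. Enlarge $k$ by a polylogarithmic factor so that $k\ge T^{2/7}\ell^A$, or $k\ge T^{6/11}\ell^A$ in the smooth case. Then (2) holds, and so does the smoothness condition when it is needed. We show that $M\lesssim\rho^3$.

Put $V_\Lambda=\mathbb E_0X_\Lambda^2$ and $Z=\sqrt{\rho^3(\rho^3+M)}$. Since $\mathbb E_0|X_\Lambda|\le2M$, Lemma 4(a) gives $\rho\Lambda V_\Lambda\lesssim Z^2$. In particular, $V_{\Lambda_*}\lesssim Z^2$.

For powers of two $\Lambda<\Lambda_*$, the events $E_\Lambda=S_\Lambda\setminus S_{2\Lambda}$ partition $S_{\Lambda_*}^c$, and $\mathbb P_0(E_\Lambda)\le C\rho\Lambda$. Let $G=G_{\Lambda_*}$ and $M'=\mathbb E_0[\langle\Delta\rangle1_{G^c}]$. Separating the steps larger than $\rho/\Lambda_*$, and then using (2) and (5),
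$$M'\le\frac{\omega\Lambda_*}{\rho}H+\sum_\Lambda\Big(\sqrt{\mathbb P_0(E_\Lambda)V_\Lambda}+2M\,\mathbb P_0(E_\Lambda)\Big)\le o(M)+\widetilde O(Z).$$
By (4) and (5), $|\mathbb E_0\Pi(\Delta)|\le o(M)+\widetilde O(1/N)$. Consequently
$$M\le M'+\sqrt{V_{\Lambda_*}}+|\mathbb E_0[\Delta1_G]|\le2M'+\sqrt{V_{\Lambda_*}}+|\mathbb E_0\Pi(\Delta)|\le o(M)+\widetilde O(Z).$$
Thus $M\lesssim Z$, which gives $M\lesssim\rho^3$.

By (5), Lemma 6 applies with $\lambda=\rho^4+1/N$. It gives $1\lesssim N\rho^5+\rho\le2\ell^{-A}$, a contradiction. The regret is therefore $\widetilde\Omega(\rho T/\sqrt k)=\widetilde\Omega(T^{4/5}k^{-3/10})$. ∎

## 6 Conclusion

For rules that ignore time and position, short windows give no polynomial improvement over one-point gradient estimates. Long batches give one on stationary losses, at a rate we have determined.

For Lipschitz stationary losses, the batch length at which the improvement begins lies between $T^{1/8}$ and $T^{1/6}$, and we have not located it exactly. The optimal long-window rate for general sequences, the dependence on dimension, and the power of time-varying nonlinear rules also remain open.

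## 7 Appendix

### 7.1 Proofs of the structural lemmas

**Proof of Lemma 1.** Adjoin to the record a variable $Z_0$, equal to $\zeta$ under $\mathbb P$ and to $\zeta+b$ under $\mathbb P'$. Let $Z_i$ be observation $i$ minus $m_i+Z_0$. Under $\mathbb P$ these variables are standard Gaussian. Under $\mathbb P'$ their conditional means form the predictable vector $\nu=(b,(m_i'-m_i-b)_i)$. The likelihood ratio is
$$\exp(\nu\cdot Z-\nu\cdot\nu/2).\tag{10}$$
Stop the Gaussian martingale before $|\nu|$ exceeds $\eta$ and apply its tail bound. On $E$, the logarithm of (10) then has absolute value at most $8\eta\sqrt\ell$, apart from a set of probability $O(T^{-24})$ under either law. Both claims follow on the enlarged space. Forgetting $Z_0$ cannot increase the Hellinger integral. ∎

**Proof of Lemma 2.** Apply (3) to $f_*=a\Lambda_*h_0$. Some state has mean $|y|$ over a batch at most $2\rho/\Lambda_*$. Center so that this state is $0$, and let $\bar v=k^{-1}\sum_iv_i$. By (P4), $\mathbb E_{f_*,0}\bar v\le C\rho/\Lambda_*$.

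For large $C'$, the event $E=\{\bar v\le C'\rho/\Lambda_*\}$ has $\mathbb P_{f_*,0}$-probability at least $1/2$. It lies in $S_{\Lambda_*}$, because $v_i^2\le v_i$. By (4), its probability is at least $1/3$ under every $\mathbb P_{f,\theta}$ with $f\in a\Lambda_*\mathcal G$.

On $E$, (P1) gives
$$k^{-1}\sum_i|y_i(\theta)-z|\ge c\langle\theta-\theta^\circ\rangle-C\rho/\Lambda_*.$$
Under the hypotheses of (a), (3) gives $\operatorname{Avg}|y-z|\le2\rho/\beta$. This proves (a).

For (b), take $f=a\Lambda h_0$. Part (a), (3) and (P4) give $\operatorname{Avg}\bar v\le C\rho/\Lambda$. Some state $\theta$ therefore has $\mathbb P_{f,\theta}(S_\Lambda^c)\le C\rho\Lambda$.

It remains to compare this probability for an arbitrary pair $(f,\theta)$, $f\in a\Lambda\mathcal G$, with $\mathbb P_0(S_\Lambda^c)$. Replace the observation means by $f(\psi(\theta))$ from the first round in which the partial sum of $v_i^2$ exceeds $k/\Lambda^2$. Since $v_i$ is chosen before observation $i$, the probability of $S_\Lambda^c$ is unchanged. Lemma 1 now applies on the whole space with $\eta=C/\ell$. The two probabilities thus agree within a factor $1+o(1)$, which proves (b). ∎

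**Proof of Lemma 3.** Write $x=\theta-\theta^\circ$. For a bounded function $\varphi$ whose derivative is Lipschitz and vanishes outside $[-1,1]$, put
$$R_\varphi=\varphi(x+\Delta)-\varphi(x)-\varphi'(x)\Pi(\Delta).$$
If $\varphi$ and $\varphi'$ are bounded by absolute constants, telescoping over batches and the hypothesis on $D$ give
$$\big|D(f,\theta^\circ)\operatorname{Avg}\varphi'+\operatorname{Avg}R_\varphi\big|\le C(b+1/N).\tag{11}$$
By (4), the nonnegative moments of $\Delta$ used below are within a factor two of their values under $\mathbb P_0$, at every state.

First take a fixed smooth $\varphi$, supported in $[-1,1]$ and equal to $x$ on $[-\frac12,\frac12]$. Then $\operatorname{Avg}\varphi'\ge1/2$ for small $c_0$, and $|R_\varphi|\le C\langle\Delta\rangle^2$. Hence
$$|D(f,\theta^\circ)|\le C(H_\omega+b+1/N).\tag{12}$$

Next take an even $\varphi$ with $\varphi(0)=0$ and $\varphi'(x)=\min(x/\omega,1,2(1-x)_+)$ for $x\ge0$. Then $\operatorname{Avg}|\varphi'|\le c_0$, and $R_\varphi\ge-C\langle\Delta\rangle^2$ everywhere. When $|x|\le\omega/8$:

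- If $|\Delta|\le\omega/2$, then $R_\varphi=\Delta^2/(2\omega)$.
- If $\omega/2<|\Delta|\le1/4$, then $R_\varphi\ge|\Delta|/4$ by convexity.
- If $|\Delta|>1/4$, then $R_\varphi\ge(\frac14-\omega)-\frac18\ge\frac1{16}$.

The states with $|x|>\omega/8$ have average probability at most $8c_0$. So (11) gives
$$(c-Cc_0)H_\omega\le c_0|D(f,\theta^\circ)|+C(b+1/N).$$
Combine this with (12) and take $c_0$ small. ∎

**Proof of Lemma 4.** Drop the subscript $\Lambda$. Let $f,\tilde f$ be $\Lambda$-wells at $\theta^\circ$ with $\sup_{\mathcal K}|f-\tilde f|\le a\Lambda s$, where $\tau\le s\le\rho$. Put
$$V=\mathbb E_0X^2,\qquad m=\mathbb E_0|X|,\qquad\kappa=\rho\Lambda^3s^2+\Lambda m,$$
$$d_f(\theta)=\mathbb E_{f,\theta}[X\mid G],\qquad d=d_f(\theta^\circ)-d_{\tilde f}(\theta^\circ).$$
We will prove
$$V\lesssim\tau^2\kappa,\qquad|d|\lesssim\tau\kappa.\tag{13}$$

By (4), the variance of $\Delta$ given $G$ is between $cV$ and $CV$ at every state, under either loss. Also
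$$|d_f(\theta)-d_f(\theta^\circ)|\lesssim\kappa\langle\theta-\theta^\circ\rangle,\tag{14}$$
and likewise for $\tilde f$. When $\Lambda\langle\theta-\theta^\circ\rangle\le1$, this follows from (P2) and Lemma 1. Otherwise it follows from $|d_f|\le Cm$.

*Choice of time scale.* Let $R=\ell^3\tau$ and $n_0=\lfloor\ell^{-p}/\kappa\rfloor$, with $p$ a large absolute constant. If $n_0=0$, then (13) follows from $|d|+\sqrt V\le C\tau$. Otherwise it suffices to show $n_0|d|+\sqrt{n_0V}\le R$.

Suppose this fails. The inequality holds with 1 in place of $n_0$, so some $n\le n_0\le N/2$ satisfies
$$R<n|d|+\sqrt{nV}\le2R.\tag{15}$$

*Two couplings.* Draw $\theta_0$ and $\tilde\theta_0$ independently, as the states of runs on $f$ and $\tilde f$ at uniformly random batches in the first half. Define a law $Q$ for the next $n$ steps of the pair. At step $i$, draw a record from $\mathbb P_{\tilde f,\tilde\theta_i}$.

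- If the record is outside $G$, add its step $\Delta$ to both states.
- If it is in $G$, discard it. Move the two states by independent steps drawn from $\mathbb P_{f,\theta_i}(\cdot\mid G)$ and $\mathbb P_{\tilde f,\tilde\theta_i}(\cdot\mid G)$.

Define $Q'$ in the same way, but draw the first record from $\mathbb P_{f,\theta_i}$. Under $Q$, the sequence $\tilde\theta_i$ is a true run on $\tilde f$. Under $Q'$, the sequence $\theta_i$ is a true run on $f$. By Lemma 2(a), for $i\le n$,
$$\mathbb E_Q\langle\tilde\theta_i-\theta^\circ\rangle\le CR/\ell,\qquad\mathbb E_{Q'}\langle\theta_i-\theta^\circ\rangle\le CR/\ell.\tag{16}$$

*The states separate under $Q$.* Let $Y_i=\theta_i-\tilde\theta_i$, and let $W_i$ be its martingale part. The increments of $W$ are at most $4\tau$ in absolute value, with conditional variances between $cV$ and $CV$. By (7) and (14), the conditional mean increment of $Y$ is
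$$(1-o(1))\,d+\widetilde O\big(\kappa(\langle\tilde\theta_i-\theta^\circ\rangle+|Y_i|)\big).$$
By (16) and Doob's inequality, with probability $1-o(1)$,
$$|Y_0|\le R/\sqrt\ell,\qquad\sum_{i<n}\langle\tilde\theta_i-\theta^\circ\rangle\le nR,\qquad\max_i|W_i|\le\ell R.$$
On this event, induction and $n\kappa\le\ell^{-p}$ give $\max_i|Y_i|\le2\ell R$ and $Y_n=nd+W_n+o(R)$.

By (15), $\mathbb E(nd+W_n)^2\ge cR^2$. The Burkholder–Rosenthal inequality gives $\mathbb EW_n^4\le C((nV)^2+\tau^4)$, so $\mathbb E(nd+W_n)^4\le CR^4$. The Paley–Zygmund inequality yields
$$Q(|Y_n|\ge cR)\ge c.\tag{17}$$

*The couplings are close.* They differ only in the law of the first record, with all of $G$ identified to one point. Suppose $|Y_i|\le2\ell R$. Then Lemma 1 applies on the whole space with $\eta=C\Lambda(s+|Y_i|)/\ell\lesssim\Lambda s$. By (7), the part of the squared Hellinger distance on $G^c$ is $\lesssim(\Lambda s)^2\rho\Lambda\le\kappa$. The point $G$ has mass at least $1/2$ under both laws, so it contributes at most the squared difference of the masses of $G^c$, which is also $\lesssim\kappa$.

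Stop both processes when $|Y_i|$ first exceeds $2\ell R$. Multiplying the bounds on the conditional Hellinger affinities shows that the stopped laws have squared distance $\widetilde O(n\kappa)=o(1)$. Stopping has $Q$-probability $o(1)$. Hence $Q$ and $Q'$ are $o(1)$ apart in total variation.

By (16), both states are therefore within $R/\sqrt\ell$ of $\theta^\circ$ at time $n$, with $Q$-probability $1-o(1)$. This contradicts (17) and proves (13).

*Conclusion.* Part (a) is the case $f=\tilde f$, $s=\tau$. If $\rho\Lambda^3\le1$, it gives $m^2\lesssim\tau^2\rho^2+\tau\rho m$, so $m\lesssim\tau\rho$. Taking $s=\rho$ then gives $\kappa\lesssim\rho^2$ and $|d|\lesssim\tau\rho^2$.

Finally, by Lemma 1 and (7), the probabilities of $G$ under $f$ and $\tilde f$ at $\theta^\circ$ differ by $\lesssim(\Lambda\rho)^2\le\rho$. Since $|d_{\tilde f}|\lesssim\tau\rho$, the bound on $d$ passes to the unconditional expectations. ∎

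**Proof of Lemma 5.** Express $\Phi_g$ through the likelihood ratio (10) relative to $\mathbb P_0$, taking the constant in Lemma 1 to be the value of the loss at $z$. The vector $\nu$ is linear in $(\alpha,\gamma)$, so $\Phi_g$ extends to an entire function.

For complex $|\alpha|,|\gamma|\le2$, we have $|\nu|\le C/\ell$ on $S_\Lambda$. The modulus of (10) is the likelihood ratio for $\operatorname{Re}\nu$, multiplied by $e^{|\operatorname{Im}\nu|^2/2}$. Thus $|\Phi|\le C$ on this polydisc. A Taylor polynomial $P$ of degree $n=O(\ell)$ therefore approximates $\Phi$ within $T^{-21}$ for $|\alpha|,|\gamma|\le1$.

We use two classical facts about a real polynomial of degree $n$ bounded by 1 on $[-1,1]$. It is bounded by $e^{n\sqrt{2x}}$ at distance $x$ from that interval (Chebyshev). Its derivative is bounded by $n^2$ on the interval (Markov).

The first fact, applied in $\alpha$, gives $|P(0,\gamma)|\le Cb$ for $\gamma\in[0,\ell^{-2}]$. The second then gives $|\partial_\gamma P(0,\gamma)|\le C\ell^4b$ there. Integrate in $\gamma$. ∎

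**Proof of Lemma 6.** Lemma 5, with $\Lambda=1$ and $X=\Pi(\Delta)$, gives
$$|D(a\gamma g,\theta)-\mathbb E_0\Pi(\Delta)|\lesssim\gamma\lambda\qquad(g\in\mathcal G,\ |\theta|\le2,\ 0\le\gamma\le\ell^{-2}).$$
Choose $\theta^\circ\in\{-1,1\}$ at distance at least 1 from the initial state, and let $f=a\ell\rho\,h_z$. Lemma 2(a) gives $\operatorname{Avg}\langle\theta_j-\theta^\circ\rangle\le C/\ell$. So Lemma 3 applies at scale $1/16$, with some $b\lesssim\rho\lambda$.

Suppose $b\le1/N$. Then $\mathbb E_0\langle\Delta\rangle^2\le C/N$, and $|D(f,\theta)|\le C/N$ for $|\theta-\theta^\circ|\le1$. Let $\varphi\ge0$ be a smooth bump supported on that interval and equal to 1 on its middle half. Taylor's formula and (4) give $\mathbb E\varphi(\theta_j)\le Cj/N$.

Hence $\mathbb E\langle\theta_j-\theta^\circ\rangle\ge1/4$ for all $j\le cN$, contradicting the average bound $C/\ell$. Therefore $b>1/N$. ∎

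### 7.2 Proofs of the upper bounds

**Proof of Theorem 3.** Put $N=\lceil T/k\rceil$ and $F=f-\min f$, and let $z\in[-\frac12,\frac12]$ minimize $f$. Random signs cancel the offsets $c_t$ in expectation. By the Azuma–Hoeffding inequality, except with probability $T^{-10}$, every confidence bound holds and every $q$ is within $\Gamma$ of its mean. The exception contributes negligibly below. We first argue while $|\theta|\le3/4$, so that no play is projected.

*Descent.* A test takes $O(\ell/\max(g,e(p))^2)$ rounds. Suppose DESCEND$(g)$ moves by $p$. Then $e(p)\le-g$ and $e(p')\le-7g$. Minimality of $p$ and convexity give $e(p)\ge2e(p/2)>-6g$. The move thus lowers $F$ by at least $g$, does not pass $z$, and ends at a point with $F\ge g$.

When DESCEND$(g)$ ends, $e(p)>-9g$ for all $p\in\mathcal P$. Unless $|\theta-z|\le2T^{-3}$, some offset covers between one fifth and all of the distance to $z$. In either case $F(\theta)\le45g$.

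Each level therefore makes at most 90 moves, takes $O(\ell^2/g^2)$ rounds and costs regret $O(\ell^2/g)$. For large $C_1$, all tests fit in $k/2$ rounds. Line 1 of SCALEPROBE costs $O(\rho k\Gamma)$. Call a batch *active* if it reaches line 3.

*The measured scale.* Let $I=\{x\in\mathcal K:F(x)\le\Gamma\}$ have length $r$. The maximum in line 4 is at least $r/8$, because $I$ contains a point at distance at least $r/2$ from $\theta$. It is at most $48r$, because $\theta$ and $\theta+p$ both lie in $\{F\le48\Gamma\}$. Thus $\rho r/8\le\delta\le48\rho r$.

Let $\bar z$ be the midpoint of $J=z+200\rho(I-z)$. Then $[\bar z-2\delta,\bar z+2\delta]\subset J$, and $F\le200\rho\Gamma<\Gamma$ on $J$. Descent moves do not enter or cross $J$, so they decrease $U=(\theta-\bar z)^2$.

*The final move.* If line 6 is used, then $f(\theta+p)>f(\theta)+\Gamma$, so $\theta+p$ lies beyond $J$ in the direction of $p$. The move goes toward $\bar z$ without passing it and decreases $U$ by at least $\delta^2$.

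Otherwise $|q|\le13\Gamma$. Let $f_\delta(x)$ be the average of $f$ over $[x-\delta,x+\delta]$. The mean move in line 10 is $-2\rho\delta^2f_\delta'(\theta)/\Gamma$. By convexity,
$$f_\delta'(\theta)(\theta-\bar z)\ge F(\theta)-200\rho\Gamma.$$
In both cases, the expected decrease of $U$ is at least
$$c\rho^3r^2F(\theta)/\Gamma-C\rho^4r^2.\tag{18}$$
An active batch costs $O(k\Gamma)$ and ends with $F\le48\Gamma$, hence with $U\le Cr^2$.

*Confinement.* Outside $[-\frac58,\frac58]$, every move other than line 10 points inward, and so does the mean of line 10. Only line 10 can leave that interval. Reaching $|\theta|>3/4$ therefore requires the centered moves of line 10 to sum to at least $1/10$ in absolute value over some time interval.

These moves have size $O(\rho^2)$, and their number is $O(\rho N+\ell)$ except with probability $T^{-10}$. Since $\rho^4(\rho N+\ell)=O(\ell^{-3})$, Azuma's inequality makes the exit probability negligible.

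*Summation.* Let $F_j$ be the value of $F$ just before the coin toss in batch $j$. Always $F_j\le45\Gamma/\rho$, and the first active batch arrives after $1/\rho$ batches in expectation.

In later active batches, $F_j$ is at most 48 times the value $F(\theta)$ in (18). Indeed $F_j\le48\Gamma$, and any descent move ends with $F\ge\Gamma$. Each batch is active independently with probability $\rho$, so summing (18) gives
$$\mathbb E\sum_jF_j\le C\Gamma(\rho^{-4}+\rho N).$$
The total regret is $O\big(k\Gamma(\rho^{-4}+\rho N)\big)=\widetilde O(T^{4/5}k^{-3/10})$. ∎

**Proof of Proposition 1.** Fix $\delta\le T^{-1/6}$ and use no hints. Take
$$\sigma(\theta)=\frac1{\cosh\delta\theta},\qquad\psi(\theta)=(1-\delta\sigma(\theta))\Pi(\theta),\qquad\theta_{t+1}=\theta_t-\frac{f_t(y_t)u_t}{\sqrt T},\qquad\theta_1=0.$$
After rescaling $\theta$, this satisfies Section 2.2.1 with an absolute $B$, and no play is projected. Let $x_t=\psi(\theta_t)$, and let $g_t$ be the slope of $f_t$ between the two possible plays. The mean step is $-\delta\sigma(\theta_t)g_t/\sqrt T$. Taylor's formula gives
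$$\mathbb E\cosh\delta\theta_{t+1}\le(1+C/T)\,\mathbb E\cosh\delta\theta_t+\delta^2/\sqrt T.$$
Therefore $\delta\,\mathbb E\cosh\delta\theta_t\le C$.

For a comparator $z=\psi(\theta_z)$ with $|z|\le1-1/T$, put $U(\theta)=\int_{\theta_z}^\theta(\psi-z)/\sigma$. Then
$$U\ge0,\qquad U(0)\le C+\delta|\theta_z|\le C\ell,\qquad U''\le C+2\delta\cosh\delta\theta.$$
Telescoping $U$ gives $\sum_t\mathbb E\,g_t(x_t-z)\le C\ell\sqrt T/\delta$.

The slope $g_t$ is a subgradient at a point within $\delta$ of $x_t$. Hence the conditional mean of $f_t(y_t)-f_t(z)$ is at most $g_t(x_t-z)+C\delta$. For smooth losses, $C\delta$ improves to $C\delta^2$. Take $\delta=T^{-1/4}$ or $\delta=T^{-1/6}$. ∎

### 7.3 Proof of Proposition 2

Constants here depend on the barrier. Put $\theta_t=\mathcal R'(x_t)$, $s(\theta)=\mathcal R''(\psi(\theta))^{1/2}$, $s_t=s(\theta_t)$ and $\kappa=\eta/\delta\le1/(12k)$. The two defining inequalities of a self-concordant barrier give $|s'|\le1$ and $s(\theta)\ge c(1+|\theta|)$.

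The increment $\theta_{t+1}-\theta_t$ is a convex combination of $-\eta\widehat g_{t-i}$ for $0\le i<k$, and $|\eta\widehat g_t|\le\kappa s_t$. Inductively, $s_{t+1}\ge(1-2\kappa)s_t$, and $s_{t-i}\le2s_t$ for $i\le k$. So $z_t=-\eta\sum_{j<t}\widehat g_j$ satisfies $|\theta_t-z_t|\le s_t/6$. It follows that $s(z_t)/s_t\in[\frac56,\frac76]$.

Take $f_t(x)=\frac12+\epsilon x$ with $0<\epsilon\le1/4$. Then
$$z_{t+1}=z_t-\eta\epsilon-b_tu_t,\qquad c\kappa(1+|z_t|)\le b_t\le\kappa(s(0)+|z_t|),$$
where $b_t=\kappa f_t(x_t)s_t$ is predictable. The function $\varphi(z)=\log(1+z^2)$ is 1-Lipschitz. It has $\varphi''\le2$ everywhere and $\varphi''\le-1/(1+z^2)$ for $|z|\ge2$. With $L=\max(4,s(0))$, we obtain
$$\mathbb E[\varphi(z_{t+1})-\varphi(z_t)]\le\eta\epsilon-c_1\kappa^2+C\kappa^2\,\mathbb P(|z_t|\le L).$$
Whenever $z_t$ is bounded, $x_t$ is bounded away from $-1$, and the round costs at least $c\epsilon$ in expectation.

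First choose $\epsilon=\min(\frac14,c_1\eta/(2\delta^2))$. Since $\varphi\ge0=\varphi(z_1)$, summing shows that $|z_t|\le L$ in a constant expected fraction of the rounds. The regret is at least
$$cT\min(1,\eta/\delta^2).\tag{19}$$
The published tunings have $\eta/\delta^2=T^{-1/16}$ and $T^{-3/13}$, which gives the last claim of the proposition.

If $\kappa^2T\le1$, choose instead $\epsilon=\min(\frac14,1/(\delta\sqrt T))$. Then $\mathbb E\varphi(z_t)\le C$ for all $t$, and the regret is at least $c\min(T,\sqrt T/\delta)$. If $\kappa^2T>1$, that bound already follows from (19).

Finally, the fixed losses $|x|$ and $x^2/2$ cost at least $c\delta$ and $c\delta^2$ per round, respectively, at every value of $x_t$. Combining each with $c\min(T,\sqrt T/\delta)$ gives $\Omega(T^{3/4})$ and $\Omega(T^{2/3})$. ∎
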